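# Risk Estimation Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds tell us when the risk of a learning algorithm can be read off from its own training sample. We determine, up to logarithmic factors, the cost of this task when nothing is assumed about the algorithm or the distribution. On a domain with $q$ points, the empirical risk needs a sample of size $n\gtrsim q$ to work for all algorithms. We show that, in the range $n\lesssim q$, about $\sqrt q/(\varepsilon^4\delta)$ observations are necessary and sufficient for accuracy $\varepsilon$ and confidence $1-\delta$. The minimax error is therefore $(q/n^2)^{1/8}$ up to a logarithmic factor. The estimator uses no additional data, works at a fixed sample size and treats the algorithm as a black box. If a fraction $\sigma$ of the data is uniform noise, the domain may be exponentially large, and for $q\ge n^5$ the minimax error is $(\log^2 q/(\sigma n))^{1/8}$ up to constants. The lower bounds hold for all estimators and rule out exponential confidence.

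## 1. Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of independent draws from an unknown distribution $P$ on a set $\mathcal Z$. In supervised learning, $\mathcal Z=\mathcal X\times\mathcal Y$. An algorithm turns $S$ into a predictor $A_S$, which is scored by a loss $\ell$ with values in $[0,1]$. Its risk and empirical risk are
$$
R(A_S)=\mathbb E_{Z\sim P}\,\ell(A_S,Z),\qquad R_{\rm emp}(A_S)=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).
$$

Bousquet, Klochkov and Zhivotovskiy (2020) start from the question of whether $R(A_S)$ can be estimated without a test set. They study it for $\gamma$-uniformly stable algorithms, whose loss at any point moves by at most $\gamma$ when one training example is replaced. Their bound improved those of Bousquet and Elisseeff (2002) and Feldman and Vondrák (2019). Nguyen-Cung and Nguyen (2026) removed its remaining factor $\log n$, so that with probability at least $1-\delta$,
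$$
|R(A_S)-R_{\rm emp}(A_S)|\lesssim\gamma\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}.\tag{1}
$$
Dewasurendra (2026) showed that (1) is sharp.

This leaves the original question open for unstable algorithms, among them the interpolating rules that Bousquet, Klochkov and Zhivotovskiy single out. Let $q=|\mathcal Z|$. Two facts are known.

- If $n\gg q$, uniform convergence makes the empirical risk accurate for every algorithm. If $n\ll q$, the empirical risk fails for an algorithm that memorizes its sample.
- If $n$ is below a small multiple of $\sqrt q$, there are algorithms whose risk no estimator can approximate (Gastpar, Nachum, Shafer and Weinberger, 2024).

We are not aware of any result for arbitrary algorithms in the range $\sqrt q\ll n\ll q$. There the distribution cannot be learned, and a test point is typically new.

We settle this range up to logarithmic factors. Our findings are as follows.

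- **Every algorithm can be evaluated on its own sample.** Theorem 2 gives one estimator $\hat R$ such that, for all algorithms and distributions, $|\hat R-R(A_S)|\le\varepsilon$ with probability at least $1-\delta$, provided that
$$
q\ge n\gtrsim\frac{\sqrt q\,\log q\,\log^2(1/\delta)}{\varepsilon^4\delta}.\tag{2}
$$
- **All three exponents in (2) are optimal.** Theorem 3 shows that $n\gtrsim\sqrt q/(\varepsilon^4\delta)$ is necessary in the range $n\lesssim q$. This holds even for estimators that know the algorithm and have unlimited computing power.
- **A little noise replaces $q$ by $\log q$.** If a fraction $\sigma$ of the observations is uniform on $\mathcal Z$ and $q\ge n^5$, the sample complexity at constant confidence is of order $\log^2q/(\sigma\varepsilon^8)$. Here the bounds match up to constants.

Other methods that avoid a test set restrict the algorithm. Leave-one-out bounds need a form of stability (Devroye and Wagner, 1979). The refitting methods of Garg et al. (2021) and Wainwright (2025) give one-sided bounds under conditions on the training procedure. Luo and Barber (2024) prove impossibility results for the average $\mathbb E R(A_S)$, whereas our target is the risk of the predictor actually obtained.

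Our proofs use several earlier ideas. That about $n/\sqrt q$ duplicates can be hidden in a sample is the *sample amplification* phenomenon of Axelrod, Garg, Sharan and Valiant (2020). Fitting a distribution to test functions with an entropy potential is familiar from Hardt and Rothblum (2010). Validating each model on points that enter the next one goes back to Blum, Kalai and Langford (1999). Elder (2016) and Gastpar et al. (2024) used codes to keep a posterior undecided. One step of our lower bound is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 2. Preliminaries

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$ and take $\mathcal Z=[q]$ with $q\ge3$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Logarithms are natural, and $Pf$ is the mean of $f$ under $P$.

Only the function $f_S=\ell(A_S,\cdot)$ matters. We therefore regard an algorithm as any map, possibly randomized, from $\mathcal Z^n$ to $[0,1]^{\mathcal Z}$. Its risk is $Pf_S$.

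Let $\mathcal P_\sigma$ be the set of distributions with $P(z)\ge\sigma/q$ for all $z$. These arise by replacing each observation with a uniform one with probability $\sigma$. In particular, $\mathcal P_0$ contains all distributions. Both cases are governed by
$$
\Delta=\begin{cases}n/\sqrt q,&\sigma=0,\\ \sqrt{\sigma n},&\sigma>0.\end{cases}
$$
When $\sigma=0$ we always assume $q\ge n$.

### 2.2. Standard Inequalities

The first three facts below can be found in Boucheron, Lugosi and Massart (2013).

- *Bounded differences.* If a function $F$ of independent variables moves by at most $b_i$ when the $i$-th variable changes, then $\mathbb Ee^{t(F-\mathbb EF)}\le\exp(t^2\sum_i b_i^2/8)$. This includes Hoeffding's lemma and implies Hoeffding's inequality.
- *Efron–Stein.* $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling the $i$-th variable.
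- *Fano.* If $a$ is uniform on $m$ points, any guess based on $O$ is correct with probability at most $(I(a;O)+\log2)/\log m$.
- *Binomial shifts.* The total variation distance between ${\rm Bin}(m,p)$ and its shift by one equals its largest atom, which is at most $C/\sqrt{mp(1-p)}$.

### 2.3. Padding a Sample

Let $\mathcal I$ be the set of the last $n'=\lfloor n/2\rfloor$ indices. Define the *padding distribution* $Q$ as the empirical distribution of the first $n-n'$ observations if $\sigma=0$, and as the uniform distribution if $\sigma>0$. Put $P_t=(1-t)P+tQ$.

The following moment version of sample amplification is proved in Appendix A.

**Lemma 1.** *Let $P\in\mathcal P_\sigma$, $r\ge1$ and $0\le t\le\Delta/(4rn)$. For $S\sim P^n$ and any fixed $\mathcal I'\subset\mathcal I$, the likelihood ratio $\Lambda=\prod_{i\in\mathcal I'}P(Z_i)/P_t(Z_i)$ satisfies $\mathbb E\Lambda^r\le2$.*

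## 3. Upper Bounds

### 3.1. The Estimator

Given $\varepsilon,\delta\in(0,1/3]$, set
$$
r=\log\frac6\delta,\qquad\tau=\frac{\Delta}{4rn},\qquad K=\Big\lceil\frac{66\log q}{\varepsilon^2\delta}\Big\rceil.
$$
A *run of depth* $J\le K$ proceeds as follows.

1. Give each $i\in\mathcal I$ an independent mark $M_i$. It takes each of the values $1,\dots,J$ with probability $\tau/K$ and is infinite otherwise. Draw independent points $\tilde Z_i\sim Q$. Let $S^j$ be the sample in which $Z_i$ is replaced by $\tilde Z_i$ whenever $M_i\le j$.
2. Let $p_J$ be uniform on $\mathcal Z$. For $j=J,\dots,1$, run the algorithm on $S^j$ with fresh randomness and call the output $f_j$. Let $\hat e_j$ be the average of $f_j(Z_i)-p_jf_j$ over the indices with $M_i=j$, or zero if there are none. Set
$$
\eta_j=\varepsilon\operatorname{sign}(\hat e_j)\,\mathbf 1[|\hat e_j|>\varepsilon/2],\qquad p_{j-1}(z)\propto p_j(z)e^{\eta_jf_j(z)}.
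$$
3. Return $p_0f_S$.

The estimate $\hat R$ is the result of a run whose depth is uniform on $\{0,\dots,K-1\}$. It calls the algorithm fewer than $K$ times, always on samples of size exactly $n$.

### 3.2. A Bound for All Algorithms

**Theorem 2.** *Suppose that*
$$
\Delta\ge\frac{C\log q\,\log^2(1/\delta)}{\varepsilon^4\delta}.
$$
*Then for every algorithm and every $P\in\mathcal P_\sigma$,*
$$
\mathbb P\big(|\hat R-R(A_S)|>\varepsilon\big)\le\delta.
$$

*Proof.* We first show that few levels of a run of depth $K$ are inaccurate. We then show that each of these levels resembles the last level of a shorter run.

Consider a run of depth $K$, and put
$$
e_j=Pf_j-p_jf_j,\qquad\xi_j=|\hat e_j-e_j|,\qquad\Phi_j={\rm KL}(P\|p_j).
$$
By Hoeffding's lemma,
$$
\Phi_j-\Phi_{j-1}=\eta_jPf_j-\log p_je^{\eta_jf_j}\ge\eta_je_j-\eta_j^2/8.
$$
We claim that
$$
\eta_je_j-\eta_j^2/8\ \ge\ \frac{\varepsilon^2}8\mathbf 1[|e_j|>\varepsilon]-2\varepsilon\xi_j\mathbf 1[\xi_j>\varepsilon/4].\tag{3}
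$$
If $\xi_j\le\varepsilon/4$, then either $\eta_j=0$ and $|e_j|\le3\varepsilon/4$, or $\eta_je_j\ge\varepsilon^2/4$. Both cases give (3). If $\xi_j>\varepsilon/4$, the left side is at least $-\varepsilon\xi_j$, because $\eta_j\hat e_j\ge\eta_j^2/2$. The right side is then at most $-\varepsilon\xi_j$.

Given the marks, the points $Z_i$ with $M_i=j$ are independent draws from $P$, and they are independent of $(f_j,p_j)$. Their number $v$ is binomial with mean $m=n'\tau/K$. Hence, for $0\le u\le1$,
$$
\mathbb P(\xi_j>u)\le2\,\mathbb Ee^{-2vu^2}\le2e^{-mu^2/2}.
$$
Our assumption on $\Delta$ gives $m\varepsilon^2\ge32\log(131/\delta)$. Since $\xi_j\le1$, integration yields
$$
\mathbb E\,\xi_j\mathbf 1[\xi_j>\varepsilon/4]\le\varepsilon e^{-m\varepsilon^2/32}.
$$
Summing (3) and using $\Phi_K\le\log q$ and $\Phi_0\ge0$, we obtain
$$
\frac1K\sum_{j=1}^K\mathbb P(|e_j|>\varepsilon)\le\frac{8\log q}{K\varepsilon^2}+16e^{-m\varepsilon^2/32}\le\frac{2\delta}{3e}.\tag{4}
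$$

Now fix $j$. Define $M_i'=M_i-j$ if $j<M_i\le K$, and $M_i'=\infty$ otherwise. These variables have the law of the marks in a run of depth $K-j$. Moreover, $e_j$ is exactly the error, relative to $P$, of the run of depth $K-j$ with input $S^j$ and marks $M'$.

Condition on $M'$ and on the observations outside $\mathcal I$, which determine $Q$. The entries of $S^j$ in $\mathcal I$ are then independent. Those with $M_i'<\infty$ have law $P$ and are independent of their padding points. Those with $M_i'=\infty$ have law $P_t$, where
$$
t=\frac{j\tau/K}{1-(K-j)\tau/K}\le\tau.
$$
A run of depth $K-j$ on a sample from $P^n$ differs only in that these last entries have law $P$. The likelihood ratio between the two experiments is therefore the variable $\Lambda$ of Lemma 1.

Split according to whether $\Lambda\le e$, and apply Markov's inequality to $\Lambda^r$. A run of depth $K-j$ on $S\sim P^n$ then errs by more than $\varepsilon$ with probability at most
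$$
e\,\mathbb P(|e_j|>\varepsilon)+2e^{-r}.
$$
Averaging over $j$ and using (4) completes the proof. ∎

**Remark.** The distribution $p_0$ need not be close to $P$ in total variation, which is impossible in general for $n\ll q$. It only has to predict the mean of the function that the algorithm returns on $S$.

## 4. Lower Bounds

**Theorem 3.** *Let $\varepsilon\le c$, and assume one of the following:*

1. *$\sigma=0$ and $q\ge Cn$. In this case put $D_*=1$.*
2. *$0<\sigma\le1/2$, $n\ge C$ and $q\ge n^5$. In this case put $D_*=\log q$.*

*There is a deterministic algorithm with $R_{\rm emp}(A_S)=0$ such that every estimator $\hat R$ satisfies*
$$
\sup_{P\in\mathcal P_\sigma}\mathbb P\big(|\hat R-R(A_S)|>\varepsilon\big)\ge c\min\Big\{1,\frac{D_*}{\varepsilon^4\Delta}\Big\}.
$$
*The estimator may be randomized and may depend on the algorithm in any way.*

Theorems 2 and 3 together give the minimax rates.

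**Corollary 4.** *Fix a sufficiently small constant $\delta$. Let $\varepsilon^*$ be the best accuracy attainable with confidence $1-\delta$ for every algorithm, uniformly over $\mathcal P_\sigma$. If $\sigma=0$ and $Cn\le q\le n^2$, then*
$$
\Big(\frac q{n^2}\Big)^{1/8}\lesssim\varepsilon^*\lesssim\Big(\frac{q\log^2q}{n^2}\Big)^{1/8}.
$$
*In the second case of Theorem 3, $\varepsilon^*$ is of order $\min\{1,(\log^2q/(\sigma n))^{1/8}\}$.*

The difficulty in Theorem 3 is that the number of distinct informative observations fluctuates by about $\Delta$. A construction tuned to one value of that number succeeds only with probability about $1/\Delta$. We need a single problem that is hard throughout a window of sample sizes, however far that window is from the origin.

### 4.1. A Problem That Is Hard Throughout a Window

Fix integers $D\ge1$, $W\ge2$ and $n_0\ge0$. Put
$$
U=DW,\qquad M=1+\lfloor(1-1/W)^{-n_0}\rfloor,\qquad\Omega=\{0,1\}^{U\times M}.
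$$
Under the measure $\nu$ on $\Omega$, the coordinates are independent and equal one with probability $1/W$. For a *secret* $s\in[M]^U$, define
$$
\Omega_s=\{x:x_{u,s_u}=0\text{ for all }u\},\qquad\nu_s=\nu(\cdot\mid\Omega_s).
$$
The probability $p=\nu(\Omega_s)=(1-1/W)^{DW}$ does not depend on $s$ and lies in $[4^{-D},1/e]$.

**Proposition 5.** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Suppose that $(D/W)^{1/4}\le\varepsilon'\le c_0$. Then there are a random secret $s$, a finite-valued random variable $\Xi$, and a rule that maps $(\Xi,x_1,\dots,x_N)$ to a function $f:\Omega\to[0,1]$, such that the following holds for every $N\in[n_0,n_0+W]$.*

*If $x_1,\dots,x_N$ are independent draws from $\nu_s$ given $(s,\Xi)$, there is an event $\mathcal A$, determined by $(\Xi,x_1,\dots,x_N)$, with*
$$
\mathbb P(\mathcal A)\ge\frac{c_1D}{\varepsilon'^4W},\qquad\mathbb P\big(|\tilde R-\nu_sf|>\varepsilon'\mid\mathcal A\big)\ge c_2
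$$
*for every randomized estimate $\tilde R$ based on $(\Xi,x_1,\dots,x_N)$.*

The proof is in Appendices B and C, and it has two levels. Throughout the window, a constant fraction of the coordinates of $s$ have exactly two possible values left. The variable $\Xi$ supplies many weak hints about these remaining choices, a few genuine and the rest spurious. The rule picks a hint whose status the data cannot decide, and outputs a function whose mean reveals that status.

### 4.2. Proof of Theorem 3

**Parameters.** Let $W=\lceil C_1(1+\Delta)\rceil$, where $C_1\ge c_0^{-4}$ is a large constant. In the first case take
$$
D=1,\qquad B=q,\qquad h=\lfloor q/8\rfloor.
$$
In the second case take
$$
D=\min\{\lfloor\tfrac14\log q\rfloor,\lfloor c_0^4W\rfloor\},\qquad B=\lfloor q/(8n)\rfloor,\qquad h=n^2.
$$
If the constant $C$ in the theorem is large enough, then in both cases $pB\ge2h\ge4n$ and $W/\sqrt h$ is as small as we wish.

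Apply Proposition 5 with $\varepsilon'=\max\{5\varepsilon,(D/W)^{1/4}\}\le c_0$ and with $n_0$ chosen below. These choices give
$$
\frac D{\varepsilon'^4W}\gtrsim\min\Big\{1,\frac{D_*}{\varepsilon^4\Delta}\Big\}.\tag{5}
$$

**The distribution and the algorithm.** Draw $(s,\Xi)$. Next draw a table $g:[B]\to\Omega$ whose entries at $n_0$ random positions come independently from $\nu_s$ and whose other entries come from $\nu$.

Call $z\in[B]$ *admissible* if $g(z)\in\Omega_s$. The number of admissible points is $Y\sim n_0+{\rm Bin}(B-n_0,p)$, and Chebyshev's inequality gives $\mathbb P(Y<h)\lesssim1/h$. Let $H$ be a uniformly chosen set of $h$ admissible points, or $H=[h]$ if $Y<h$. Set
$$
P=(1-\sigma)\,{\rm Unif}(H)+\sigma\,{\rm Unif}([q]).
$$

The algorithm has $(\Xi,g)$ built in. It lists the distinct sample points in $[B]$ in order of appearance, passes their images under $g$ to the rule of Proposition 5, and obtains $f$. Its loss is $f(g(z))$ at unsampled points of $[B]$ and zero elsewhere. If the length of the list is outside $[n_0,n_0+W]$, its loss is identically zero.

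It suffices to bound the failure probability from below on average over this construction, for estimators that know $(\Xi,g)$. Some fixed value of $(\Xi,g)$ then has at least the same Bayes failure probability.

**The number of informative points.** Generate each observation by first deciding whether it is noise. The *pattern* of the sample records which observations are noise, their values, and which of the remaining observations coincide. It is independent of $(s,\Xi,g,H)$.

Let $N$ be the number of distinct observations among those that are not noise. Resampling one observation changes $N$ by at most one, and does so with probability at most $2\sigma+2n/h$. By the Efron–Stein inequality,
$$
\operatorname{Var}N\le\sigma n+n^2/h\lesssim1+\Delta^2.
$$
Choose $n_0=\max\{0,\lfloor\mathbb EN-W/2\rfloor\}$. For large $C_1$, we have $N\in[n_0,n_0+W]$ with probability at least $3/4$. With probability at least $7/8$, no noise point falls in $[B]$. We condition on a pattern with both properties, which costs at most a factor of two.

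**Simulation.** On the event $Y\ge h$, the experiment can be generated in the following order.

1. Draw $(s,\Xi,x_1,\dots,x_N)$ as in Proposition 5, and draw $Y$ independently.
2. Place $x_1,\dots,x_N$ at random distinct positions of the table. These positions are the sampled points of $H$.
3. Place $Y-N$ further draws from $\nu_s$ at random free positions. The first $h-N$ of these complete $H$.
4. Fill the rest of the table with draws from $\nu(\cdot\mid\Omega_s^c)$.

Suppose that $Y$ is replaced by $Y'\sim N+{\rm Bin}(B-N,p)$. All entries other than $x_1,\dots,x_N$ then become independent draws from $\nu$. A statistician who sees only $(\Xi,x_1,\dots,x_N)$ can therefore simulate $g$ and $S$.

The variables $Y$ and $Y'$ are shifts of ${\rm Bin}(B-N,p)$ by amounts that differ by at most $W$. They can thus be coupled, independently of $(s,\Xi,x_1,\dots,x_N)$, so that $Y=Y'\ge h$ except with probability $O(W/\sqrt h)$.

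On this event,
$$
R(A_S)=(1-\sigma)(1-N/h)\,\bar f+\frac\sigma q\sum_zf_S(z),
$$
where $\bar f$ is the average of $f$ over $h-N$ fresh draws from $\nu_s$. The second term is known to the statistician, and the coefficient of $\bar f$ is at least $1/4$. An $\varepsilon$-accurate estimate of the risk thus yields a $4\varepsilon$-accurate estimate $\tilde R$ of $\bar f$. Finally,
$$
\mathbb P\big(|\bar f-\nu_sf|>\varepsilon'/5\mid\mathcal A\big)\lesssim\frac1{h\varepsilon'^2}\le\frac{\sqrt W}h.
$$
Proposition 5 now gives
$$
\mathbb P\big(|\hat R-R(A_S)|>\varepsilon\big)\ge\mathbb P(\mathcal A)\big(c_2-O(W/\sqrt h)\big)\ge\tfrac12c_2\,\mathbb P(\mathcal A).
$$
Together with (5), this proves the theorem. ∎

## 5. Discussions

**Tight generalization bounds.** With probability at least $1-\delta$, the quantity $\hat R+\varepsilon$ bounds the risk from above and exceeds it by at most $2\varepsilon$. So every algorithm has a uniformly tight, randomized generalization bound once $n\gg\sqrt q\log q$. In particular, the quadratic domain size in the impossibility results of Gastpar et al. (2024) is necessary, up to logarithmic factors.

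**What stability provides.** The bound (1) depends logarithmically on $1/\delta$. For constant $\varepsilon$ and $\sqrt q\le n\le q/C$, Theorem 3 forces a failure probability of order at least $\sqrt q/n$. In this range, once $n\gg\sqrt q\log q$, consistency needs no assumption on the algorithm, but exponential confidence does.

**Interpolating algorithms.** Theorem 2 never evaluates a model on the sample indices used to fit it, so it covers interpolating rules without modification. Unlike leave-one-out, it does not require the algorithm to behave similarly on neighboring samples. Theorem 3 shows that the worst case is already attained by an algorithm with zero empirical risk.

**Scope.** If one is willing to train on fewer points, a small test set evaluates the resulting model. Our results concern the model trained on the entire sample, which for an unstable algorithm may have a very different risk. They are statistical statements. The estimator stores a distribution on $\mathcal Z$, and the algorithm in Theorem 3 is not computationally efficient.

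## 6. Open Questions

Our bounds on $\Delta$ differ by a factor $\log^2(1/\delta)$, and for $\sigma=0$ also by a factor $\log q$. We do not know whether $n/\sqrt q\to\infty$ is enough for consistency.

The lower bound relies on observations that eliminate candidates outright. It does not determine the rate for $q\ll n$, or for distributions whose density with respect to the uniform law is bounded above and below by constants.

Finally, the algorithm in Theorem 3 has no useful uniform stability. The optimal error as a joint function of $n$, $q$ and $\gamma$ remains open.

## Appendix A. Proof of Lemma 1

Since $\Delta\le\sqrt n$, we have $rt\le1/4$. On $[-t,\infty)$, the function $\psi(x)=(1+x)^{-r}-1+rx$ satisfies $|\psi'|\le r$ and $0\le\psi''\le5r^2$. Hence $0\le\psi(x)\le3r^2x^2$.

Almost surely, $Q$ is supported within the support of $P$. Put
$$
F=n'\sum_{z:\,P(z)>0}P(z)\,\psi\Big(t\Big(\frac{Q(z)}{P(z)}-1\Big)\Big).
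$$
The linear term of $\psi$ contributes zero to this sum, so
$$
\mathbb E[\Lambda^r\mid Q]=(1+F/n')^{|\mathcal I'|}\le e^F,\qquad F\le3n'r^2t^2\chi^2(Q\|P).
$$

If $\sigma>0$, then $\chi^2(Q\|P)\le1/\sigma$ and $F\le3/32$.

If $\sigma=0$, then $\mathbb E\chi^2(Q\|P)\le q/(n-n')$ and $\mathbb EF\le3/16$. Changing one of the observations that define $Q$ changes $F$ by at most $2rt\le1/(2\sqrt n)$. The bounded differences inequality gives $\mathbb Ee^F\le e^{3/16+1/32}\le2$. ∎

## Appendix B. Keeping a Posterior Undecided

Let $k,U$ be positive integers, and let $\alpha>0$ satisfy $\alpha^2k\le1$ and $\lambda:=\alpha^2U\ge k$. Put $L=\lceil16\lambda\rceil$, and let $a=(a_1,\dots,a_k)$ be uniform on $[2^L]^k$.

A *planted array* is a $k\times2^L$ array of independent signs, with mean $\alpha$ at the positions $(j,a_j)$ and mean zero elsewhere. Given the other coordinates $a_{-j}$, one such array carries at most $\alpha^2$ nats of information about $a_j$.

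We define side information $\Sigma$, drawn given $a$, with two parts.

- An integer $t$, uniform on $\{0,\dots,U-1\}$, together with $t$ independent planted arrays.
- Independently for each $j$, a depth $d_j$, uniform on $\{0,\dots,2L\}$, together with a list. The list contains $a_j$, and contains each other element of $[2^L]$ independently with probability $2^{-d_j}$.

**Lemma 6.** *Let $O$ be a finite-valued observation, conditionally independent of $\Sigma$ given $a$, such that $I(a_j;O\mid a_{-j})\le\lambda$ for all $j$. Write $w_{jb}=\mathbb P(a_j=b\mid O,\Sigma)$. Then, for an absolute constant $y_0>0$,*
$$
\mathbb P\Big(\max_{j,b}w_{jb}(1-w_{jb})\ge y_0^2\Big)\gtrsim\frac k\lambda.
$$

*Proof.* Put $w_j=w_{ja_j}$ and $y_j=\sqrt{w_j(1-w_j)}$. We apply the second moment method to
$$
\mathcal N=\#\{j:y_j\ge y_0\}.
$$
Revealing the $j$-th list simply restricts the posterior of $a_j$ to that list. We couple the lists at successive depths by keeping each false element with probability $1/2$.

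**Step 1: an upper bound.** Condition on everything, including $a$, except the $j$-th depth and list. At depth $d$, write $w_j=1/(1+\rho_d)$, where $\rho_d$ is the ratio of false to true posterior mass. The sequence $\rho_d$ is non-increasing, and its conditional mean is halved at each step.

By Markov's inequality, the expected number of depths at which $\rho_d$ lies in a given interval $(2^{i-1},2^i]$ is at most $\sum_{m\ge0}\min\{1,2^{1-m}\}=3$. Also, $y_j\le\min\{\rho_d^{1/2},\rho_d^{-1/2}\}$. Summing over $i\in\mathbb Z$ and averaging over $d_j$ gives
$$
\mathbb E[y_j\mid\text{everything except the $j$-th depth and list}]\lesssim1/L.\tag{6}
$$
The same bound holds if the posterior is further conditioned on $a_l$ for some $l\ne j$.

**Step 2: the first moment.** Write $w_j^{(d)}$ for the weight of $a_j$ at depth $d$. At depth zero, the available data carry at most $2\lambda$ nats about $a_j$, so Fano's inequality gives $\mathbb Ew_j^{(0)}\le1/4$. At depth $2L$, the list is a singleton with probability at least $1-2^{-L}$, so $\mathbb Ew_j^{(2L)}\ge3/4$.

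Condition on the data available at depth $d$, and put $\zeta=\sum_bw_{jb}^2$. This is the conditional mean of $w_j^{(d)}$. The next list can be generated by coloring the current one with fair coins and keeping the color class of $a_j$. Given the coloring, the mean of $w_j^{(d+1)}$ is
$$
\sum_b\frac{w_{jb}^2}{\text{posterior mass of the color class of }b}\le1.
$$
By Chebyshev's inequality, both classes have mass at least $1/4$ except with probability $4\zeta$. The conditional mean of $w_j^{(d+1)}$ is therefore at most $\min\{8\zeta,1\}$. It exceeds $\zeta$ by at most $8\zeta(1-\zeta)$.

On the other hand, the conditional mean of $y_j^2$ at depth $d$ is
$$
\sum_bw_{jb}^2(1-w_{jb})\ge\zeta(1-\sqrt\zeta)\ge\zeta(1-\zeta)/2.
$$
Summing over depths gives $\mathbb Ey_j^2\ge1/(32(2L+1))$. Since $\mathbb P(y_j\ge y_0)\ge\mathbb Ey_j^2-y_0\mathbb Ey_j$, inequality (6) shows that for a small absolute constant $y_0$,
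$$
k/\lambda\lesssim\mathbb E\mathcal N\lesssim k/\lambda.\tag{7}
$$

**Step 3: correlations.** Let $\mathbf e=(\mathbf 1[a_j=b])_{j,b}$. Let $\mathbf m_t$ and $\Gamma_t$ be its posterior mean and covariance given $O$, the lists and $t$ planted arrays.

Given these data, the next array $T$ satisfies
$$
\operatorname{Cov}(\mathbf e,T)=\alpha\Gamma_t,\qquad\operatorname{Cov}(T)\preceq{\rm Id}+\alpha^2\Gamma_t\preceq2\,{\rm Id},
$$
where we used $\operatorname{tr}\Gamma_t\le k$. Taking conditional expectations and applying Cauchy–Schwarz,
$$
\alpha\|\Gamma_t\|_F^2=\mathbb E\langle\mathbf m_{t+1}-\mathbf m_t,\Gamma_t(T-\mathbb ET)\rangle\le\sqrt{2\,\mathbb E\|\mathbf m_{t+1}-\mathbf m_t\|^2}\;\|\Gamma_t\|_F.
$$
The sequence $\mathbf m_t$ is a martingale with $\|\mathbf m_t\|^2\le k$. Averaging over $t$, we find that the posterior covariance $\Gamma$ given $(O,\Sigma)$ satisfies
$$
\mathbb E\|\Gamma\|_F^2\le\frac{2k}{\alpha^2U}=\frac{2k}\lambda.\tag{8}
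$$

**Step 4: the second moment.** Fix $j\ne l$. Let $w_j'$ and $y_j'$ be the values of $w_j$ and $y_j$ when $a_l$ is also revealed. Then
$$
w_j'-w_j=\Gamma_{(j,a_j),(l,a_l)}/w_l.
$$
Suppose that $y_j,y_l\ge y_0$. Then $w_l\ge y_0^2$. Since $w\mapsto w(1-w)$ is $1$-Lipschitz, either $y_j'\ge y_0/2$ or $|\Gamma_{(j,a_j),(l,a_l)}|\ge y_0^4/2$.

The variable $y_j'$ does not depend on the $l$-th depth or list. Two applications of (6) therefore give
$$
\mathbb P(y_l\ge y_0,\ y_j'\ge y_0/2)\lesssim L^{-2}.
$$
The number of pairs $(j,l)$ that satisfy the second alternative is at most $4y_0^{-8}\|\Gamma\|_F^2$. By (7), (8) and $k\le\lambda$, we conclude that $\mathbb E\mathcal N^2\lesssim k/\lambda$. Hence
$$
\mathbb P(\mathcal N\ge1)\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N^2}\gtrsim\frac k\lambda.
$$
This proves the lemma. ∎

## Appendix C. Proof of Proposition 5

**The construction.** Set
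$$
\kappa=10^{-5},\qquad k=\lfloor c_3D/\varepsilon'^2\rfloor,\qquad\alpha=\kappa/\sqrt k,\qquad\lambda=\alpha^2U,
$$
where $c_3\le\kappa$ is a small constant fixed at the end of the proof. Since $\varepsilon'^4\ge D/W$, we have $k^2\le\kappa^2U$, that is, $k\le\lambda$. We choose $c_0$ after $c_3$, small enough that $k\ge D$ and that $k$ exceeds any required absolute constant. Note that
$$
\frac k\lambda\gtrsim\frac D{\varepsilon'^4W}.\tag{9}
$$

Draw $a$ and $\Sigma$ as in Appendix B, and draw $s$ uniformly and independently. Attach an independent $k\times2^L$ array $T_{u,i}$ of signs to each $(u,i)\in[U]\times[M]$. This array is planted if $i=s_u$ and uniform otherwise. Let $\Xi$ consist of $\Sigma$ and all the arrays $T_{u,i}$.

Fix $N\in[n_0,n_0+W]$, and let $O$ consist of the arrays $T_{u,i}$ and the sample $x_1,\dots,x_N$. Even if $s$ is revealed, only $U$ planted arrays carry information about $a$. Thus $I(a_j;O\mid a_{-j})\le\lambda$, and Lemma 6 applies.

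Let $(\hat j,\hat b)$ maximize $w_{jb}(1-w_{jb})$, and let $\mathcal A$ be the event that this maximum is at least $y_0^2$. Lemma 6 and (9) give the required bound on $\mathbb P(\mathcal A)$. Conditionally on $\mathcal A$, every guess as to whether $a_{\hat j}=\hat b$ is wrong with probability at least $y_0^2$. It remains to construct a function $f$ whose mean answers this question.

**The surviving candidates.** Define
$$
C_u=\{i\in[M]:\text{coordinate $(u,i)$ vanishes in all of }x_1,\dots,x_N\}.
$$
The likelihood of $s$ is proportional to $\prod_u\mathbf 1[s_u\in C_u]$.

Given $s$, the variables $|C_u|-1$ are independent and distributed as ${\rm Bin}(M-1,\pi)$, where $\pi=(1-1/W)^N$. Our choice of $M$ gives $1/8\le(M-1)\pi\le1$, so
$$
\mathbb P(|C_u|=2)=(M-1)\pi(1-\pi)^{M-2}\ge\frac1{8e}.
$$
Hence the set $V=\{u:|C_u|=2\}$ has at least $U/32$ elements, except with probability $e^{-cU}$.

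For $u\in V$, write $C_u=\{i_u,i_u'\}$ with $i_u<i_u'$. Let $\chi_u=1$ if $s_u=i_u$, and $\chi_u=-1$ otherwise. Put
$$
v_u^{jb}=\frac{T_{u,i_u}(j,b)-T_{u,i_u'}(j,b)}2,\qquad G^{jb}=\sum_{u\in V}\chi_uv_u^{jb},\qquad G=G^{\hat j\hat b}.
$$
We claim that, outside an event of probability at most $Cke^{-c\lambda}$,
$$
\frac{\alpha U}{128}\le G\le\alpha U\quad\text{if }a_{\hat j}=\hat b,\qquad\qquad|G|\le\frac{\alpha U}{512}\quad\text{otherwise}.\tag{10}
$$

*Genuine hints.* Given $a$, $s$ and the sample, the terms $\chi_uv_u^{ja_j}$ are independent, lie in $[-1,1]$ and have mean $\alpha/2$. Hoeffding's inequality and a union bound over $j$ prove the first part of (10).

*Spurious hints.* Here we must account for the selection of $(\hat j,\hat b)$. Given $(a,O,\Sigma)$, the posterior of $s$ is proportional to
$$
\prod_u\Big(\mathbf 1[s_u\in C_u]\prod_j\big(1+\alpha T_{u,s_u}(j,a_j)\big)\Big).
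$$
The signs $\chi_u$ are therefore conditionally independent, with means
$$
m_u=\tanh\Big(\operatorname{artanh}(\alpha)\sum_jv_u^{ja_j}\Big).
$$
The pair $(\hat j,\hat b)$ is fixed under this conditioning. By Hoeffding's inequality,
$$
\Big|G-\sum_{u\in V}m_uv_u^{\hat j\hat b}\Big|\le\frac{\alpha U}{1024}\tag{11}
$$
except with probability $2e^{-c\lambda}$.

Now condition only on $a$, $s$ and the sample. The variables $m_u^2\in[0,1]$ are independent, and their means are at most $4\alpha^2(k+k^2\alpha^2/4)\le5\kappa^2$. So $\sum_um_u^2\le6\kappa^2U$, except with probability $e^{-2\kappa^4U}$.

For $b\ne a_j$, the variables $v_u^{jb}$ are independent, centered and independent of $(m_u)$. On the preceding event,
$$
\mathbb P\Big(\Big|\sum_{u\in V}m_uv_u^{jb}\Big|>\frac{\alpha U}{1024}\ \Big|\ (m_u)\Big)\le2\exp\Big(-\frac\lambda{12\cdot2^{20}\kappa^2}\Big)\le2e^{-13\lambda}.
$$
There are at most $k2^L\le ke^{12\lambda}$ such pairs $(j,b)$. A union bound and (11) complete the proof of (10).

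**The output.** The rule returns
$$
f(x)=\frac12+\frac12\sin\Big(\frac1{\sqrt D}\sum_{u\in V}v_u^{\hat j\hat b}\,\big(x_{u,i_u'}-x_{u,i_u}\big)\Big).
$$
Under $\nu_s$, the $u$-th term of the sum equals $\chi_uv_u^{\hat j\hat b}$ times an independent Bernoulli variable with mean $1/W$. Let
$$
\varphi=1-\frac1W+\frac{e^{\mathrm i/\sqrt D}}W,\qquad\omega=\arg\varphi,
$$
and let $U'\le U$ be the number of nonzero coefficients $v_u^{\hat j\hat b}$. Multiplying characteristic functions gives
$$
\nu_sf=\tfrac12+\tfrac12|\varphi|^{U'}\sin(\omega G).
$$
Direct computation shows that
$$
|\varphi|^{U'}\ge(1-1/U)^{U/2}\ge\frac12,\qquad\frac1{2W\sqrt D}\le\omega\le\frac2{W\sqrt D}.
$$
In particular, $\omega\alpha U\le2\kappa\sqrt{D/k}\le1$, and the sine has derivative at least $1/2$ on $[-1,1]$. The two cases of (10) therefore place $\nu_sf$ in two intervals, both determined by $(O,\Sigma)$, whose distance is at least
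$$
\frac18\cdot\frac{3\alpha U}{512}\cdot\frac1{2W\sqrt D}=\frac{3\kappa}{8192}\sqrt{\frac Dk}.
$$
This exceeds $2\varepsilon'$ if $c_3$ is small enough.

Whenever (10) holds, an $\varepsilon'$-accurate estimate of $\nu_sf$ thus decides whether $a_{\hat j}=\hat b$. Consequently,
$$
\mathbb P\big(|\tilde R-\nu_sf|>\varepsilon'\mid\mathcal A\big)\ge y_0^2-\frac{Cke^{-c\lambda}}{\mathbb P(\mathcal A)}\ge y_0^2-C\lambda e^{-c\lambda}\ge\frac{y_0^2}2,
$$
where the last step uses that $\lambda\ge k$ is large. ∎
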